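# No-Regret Channel Selection and Power Control with Anonymous Pilots: A Constant Fraction of the Optimal Sum Rate in Path-Loss Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much throughput is lost when wireless links select channels and powers by no-regret learning, without a controller. The path losses are assumed to satisfy a relaxed triangle inequality, as power-law path loss does in every metric space. Every link has a signal-to-noise ratio between $1$ and $\Gamma$.

We first show that pricing alone is not enough. If users directly select powers from a fixed range, then under every continuous anonymous reward some planar network has an equilibrium that loses a factor $(\log\Gamma)^{1/2-o(1)}$ in sum rate. We then design a reward and an access procedure that use $O(\log\Gamma\log\log\Gamma)$ anonymous pilot slots per trial. They require synchronized slots, reciprocal channels, exact power measurements and knowledge of one's own direct gain. With them, all no-regret strategies attain a constant fraction of the Shannon sum rate of the best centralized channel and power allocation. The constant is independent of $\Gamma$ and of the numbers of users and channels. If gains vary over time, the guarantee holds against the best rates that can be sustained throughout. One explicit strategy attains it after a number of trials logarithmic in a known bound on the number of users. In static planar networks with path-loss exponent above two, every correlated equilibrium also attains a constant fraction of the optimal *weighted* sum rate, at a pilot cost logarithmic in the range of the weights.

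**Keywords:** Adversarial bandits, channel selection, correlated equilibrium, power control, price of anarchy, sum rate.

## I. Introduction

### A. Regret Minimization and Wireless Throughput

In a multi-armed bandit problem, a player repeatedly selects an action and observes only the reward of that action. Its regret measures what a different choice would have earned. Regret can be made sublinear in time without any statistical model of the environment. This suits wireless links, whose environment consists largely of other adaptive links.

Maghsudi and Stańczak [1] model joint channel selection and power control as such a game. They give strategies with vanishing internal regret, under which play approaches the set of correlated equilibria. In their simulations, the rewards also approach those of a centralized allocation. Their analysis establishes optimality only for a reward without interference.

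Convergence to equilibrium does not itself bound the throughput. Moreover, the uniqueness asserted in [1, Proposition 1] fails in general, since two identical users on two identical channels have two pure equilibria. A guarantee for regret minimization must therefore cover the whole equilibrium set. We ask whether a locally computed reward can make every equilibrium competitive with centralized allocation.

### B. Distributed Resource Allocation with Performance Guarantees

Sum-rate maximization is NP-hard [2], and most worst-case guarantees assume geometric path loss. The closest results on learning count the links that meet a fixed threshold on the signal-to-interference-plus-noise ratio (SINR). This line began with Andrews and Dinitz [3] and Dinitz [4]. Ásgeirsson and Mitra [5] prove that no-regret learning achieves a constant fraction of the optimum with *uniform* power. Against optimal power control their factor is $O(\log\Delta)$, where $\Delta$ is the ratio of the longest to the shortest link. Dinitz and Parter [6] obtain tight logarithmic bounds for games with power control, and [7] treats jamming. These works need only acknowledgments, which is less feedback than we use. Reference [8] designs rewards with asymptotically optimal equilibria for random frequency-selective channels.

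Among centralized methods, Kesselheim gives a constant-factor approximation for thresholds [9] and an $O(\log K)$-approximation for flexible rates with $K$ links [10]. Halldórsson and Tonoyan [11] obtain a factor doubly logarithmic in the diversity of lengths and rates, in doubling metrics.

Interference prices appear in [12], and the use of the reversed network to compute them appears in [13]. FlashLinQ [14] and ITLinQ [15] schedule links by two-way power measurements. To our knowledge, no constant-factor guarantee against the optimal sum rate of arbitrary path-loss networks has been published for these schemes.

### C. Our Contribution

Under the assumptions of Section III, we prove the following.

- If users select their powers directly from a fixed range, no continuous anonymous reward gives a constant-factor guarantee, even if it uses global information (Theorem 1).
- With anonymous pilots and a designed reward, all strategies with vanishing external regret attain a constant fraction of the optimal sum rate. The benchmark has unrestricted channel assignment and continuous power control. The network may vary over time, in which case the benchmark rates must be sustainable in every trial (Theorem 2).
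- An exponential-weights strategy that listens while idle attains such a fraction in time logarithmic in a known bound on the number of users (Theorem 3).
- In static planar networks with path-loss exponent above two, strategies with vanishing internal regret attain a constant fraction of the optimal weighted sum rate (Theorem 4).

Several tools come from earlier work. The passage from deviation inequalities to no-regret play follows [5], [16]. Charging each link to its larger neighbors is the method of inductive independence [10], [17], [18]. Our power assignment and its interference estimate adapt those of [9], [10]. The thinning in Lemma 3 is a form of signal strengthening [19].

The main new element is a randomized objection rule. It lets a link test, by power measurements alone, whether the traffic it would displace is worth less than its own.

### D. Paper Structure

Section II recalls regret and equilibrium. Section III gives the model and the limit of direct power selection. Section IV describes the access procedure. Sections V and VI give the guarantees under external and internal regret. Section VII concludes, and the proofs are in the Appendix.

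## II. Multi-Player Bandit Games

### A. Notions of Regret

There are $K$ players with finite action sets. In trial $t$, player $k$ selects the action $I_t^{(k)}$. Let $g_t^{(k)}(i)$ be the reward that action $i$ would earn against the other players' actions in that trial.

**Definition 1.** Player $k$ has *external regret* at most $R_k\ge0$ over $n$ trials if, for every action $i$,
$$\mathrm E\sum_{t\le n}\big(g_t^{(k)}(i)-g_t^{(k)}(I_t^{(k)})\big)\le R_k .$$
It has *vanishing internal regret* if, almost surely and for all $i,j$, the sum of $g_t^{(k)}(j)-g_t^{(k)}(i)$ over the trials $t\le n$ with $I_t^{(k)}=i$ is at most $o(n)$.

With $N$ actions and rewards in $[-r,r]$, Exp3 achieves $R_k=O(r\sqrt{nN\log N})$ from bandit feedback [21]. Vanishing internal regret is also achievable from bandit feedback [1], [22].

### B. Equilibrium

A distribution over action profiles is a *coarse correlated equilibrium* if no player gains in expectation by always playing one fixed action. It is a *correlated equilibrium* if no player gains by replacing any one of its actions with another. If all players of a fixed finite game have vanishing internal regret, the empirical distribution of play converges almost surely to the set of correlated equilibria [22, Ch. 7].

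## III. Model of Infrastructureless Wireless Networks

There are $K$ users, each a transmitter-receiver pair, and $C$ orthogonal channels. Logarithms have base two. The noise power and the power limit are normalized to one.

On a given channel and in a given trial, $h_{jk}>0$ is the gain from transmitter $j$ to receiver $k$, and $L_{jk}=1/h_{jk}$ is the loss. An *allocation* gives each user one channel and a power $p_k\in[0,1]$. User $k$ then has the rate
$$\log(1+\mathrm{SINR}_k),\qquad \mathrm{SINR}_k=\frac{p_kh_{kk}}{1+\sum_{j\ne k}p_jh_{jk}},$$
where the sum is over the users on its channel.

User $k$ has a weight $\omega_k\in[1,\Omega]$. We take it to be a power of two, which costs at most a factor of two. We write $W$ for the weighted sum of the rates, and $\mathrm{OPT}$ for its maximum over all allocations. We assume the following.

**(A1)** On every channel and in every trial, $1\le h_{kk}\le\Gamma$, where $\Gamma\ge16$. For some $\kappa\ge1$ and all $i,j,k,m$, not necessarily distinct,
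$$L_{jk}\le\kappa\max\{L_{jm},L_{im},L_{ik}\}.\tag{1}$$

**(A2)** A user knows $C,\kappa,\Gamma,\Omega$, its own weight, and its own direct gain on the channel to which it is tuned. It knows nothing about the other users.

**(A3)** Slots are synchronized. Gains are reciprocal and constant within a trial. Received powers add and are measured exactly. The two ends of a link share their measurements.

If loss is the $\alpha$-th power of distance in any metric space, the triangle inequality gives (1) with $\kappa=3^\alpha$. Shadowing that changes each gain by a factor of at most $f$ multiplies $\kappa$ by at most $f^2$. Reference [20] studies a related parameter. We call a network *planar* if its nodes lie in $\mathbb R^2$ and, on every channel, $L_{jk}$ is the $\alpha$-th power of the distance, with $\alpha>2$.

Before using (A3), we consider schemes without an access procedure. In a *direct scheme*, all users have the same finite action set. Each action specifies a power in $\{0\}\cup[1/\Lambda,1]$, or a private lottery over such powers. Expected rewards may be any functions of the gain matrix and the action profile that are continuous in the gains and invariant under relabeling of users. The game of [1], with common power levels, is of this kind.

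**Theorem 1.** *Let $C=1$, let all weights be one, and let $\alpha>2$. For every $\Gamma\ge16$ and every direct scheme, some planar network satisfying (A1) has a Nash equilibrium with*
$$\mathrm E[W]\le c_\alpha\,\frac{(\log\Lambda+\log\log\Gamma)\log\log\Gamma}{\sqrt{\log\Gamma}}\;\mathrm{OPT},$$
*where $c_\alpha$ depends only on $\alpha$.*

*Proof:* See Appendix B.

The theorem covers prices computed from full knowledge of the network, provided that they are continuous and anonymous.

## IV. Anonymous Pilot Access Strategy

A user's action is either *idle* or a *request* $(c,r)$. Here $c$ is a channel, and the *level* $r$ is one of $1,2,4,\dots,r_{\max}$, where $r_{\max}$ is the largest power of two not exceeding $\log(2\Gamma)$. The number of requests is thus $N=O(C\log\log\Gamma)$.

A request is *admissible* if $2^r\le2h_{kk}$, and it is otherwise treated as idle. For an admissible request of user $k$, define:

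- the target $\beta_k=2^r$;
- the bid $b_k=\omega_kr$;
- the class $q_k$, which is the integer power of two with $\beta_kL_{kk}\le q_k<2\beta_kL_{kk}$.

Thus $q_k\le2$, and $q_k$ is roughly the power needed to meet the target against noise alone. There are at most $1+\log\Gamma$ classes.

For distinct users requesting the same channel, write $u\preceq v$ if $q_u\le q_v$. For such a pair, define the coupling and the objection probability by
$$A_{uv}=64\kappa\,\beta_vq_u(h_{uv}+h_{vu}),\qquad \pi_{uv}=\min\{1,32b_u/b_v\}.$$

**Algorithm 1: one trial on one channel.**

1. *Objection.* For every possible bid $b$, each requester $u$ privately draws $\xi_u(b)\in\{0,1\}$ with mean $\min\{1,32b_u/b\}$. Requester $v$ is *accepted* if
$$\sum_{u\preceq v}\xi_u(b_v)A_{uv}/\pi_{uv}\le1,$$
and is *rejected* otherwise.
2. *Claim.* An accepted user $u$ yields if $\sum_vA_{uv}/\pi_{uv}>1$. The sum is over accepted $v$ with $u\preceq v$ and $b_v>32b_u$. Accepted users that do not yield *remain*.
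3. *Check.* A remaining user $v$ will transmit if $\sum_uA_{uv}\le32$. The sum is over remaining $u\preceq v$.
4. *Power control.* The classes switch on in decreasing order. Just before its class starts, user $v$ measures the noise plus interference $J_v$ at its receiver. It then uses the power $p_v=q_vJ_v/4$ for the rest of the trial.

The **reward** is $+b_k$ if user $k$ is accepted, $-b_k$ if it is rejected, and $0$ if it is idle. A user that yields keeps its reward. This gives small links a reason to keep announcing their value.

The sums in Algorithm 1 are measured without identifying any user. In a *pilot exchange*, each user $j$ picks a number $e_j\ge0$. First its transmitter and then its receiver emits a power proportional to $e_j$, with a common factor that respects the power limit. After subtracting noise and its own pilot, user $k$ knows $\sum_{j\ne k}e_j(h_{jk}+h_{kj})$.

Steps 1 and 2 each use one exchange per pair $(q,b)$, and a user reads the exchange indexed by its own class and bid. Step 3 uses one exchange per class. The nonzero emissions are as follows.

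- In Step 1, users with $q_u\le q$ take $e_u=\xi_u(b)q_u/\min\{1,32b_u/b\}$.
- In Step 2, accepted users with $q_v\ge q$ and $b_v>32b$ take $e_v=\beta_vb_v$.
- In Step 3, remaining users with $q_u\le q$ take $e_u=q_u$.

Each reading, multiplied by a number known to the reader, is the required sum. A trial therefore has $O(\log\Gamma\cdot\log(\Omega\log\Gamma))$ signaling slots, whatever $K$ is. Rates refer to the data phase that follows. If this phase is at least as long as the signaling, the overhead costs at most a factor of two.

For an action profile, let $V$ be the sum of the bids and $G$ the sum of the expected rewards. Clearly $G\le V$.

**Proposition 1.** *Under (A1)–(A3), for every action profile, all powers in Step 4 are at most one, and each transmitting user has $\mathrm{SINR}_k\ge\beta_k/8$. Moreover,*
$$\mathrm E[W]\ge(3V+4G)/64.\tag{2}$$

*Proof:* See Appendix C.

## V. Sum Rate under Vanishing External Regret

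In this section all weights are one. The gains may change arbitrarily between trials, subject to (A1), with the sequence fixed in advance.

Call rates $(\rho_k)$ *sustainable* over $n$ trials if there is one channel assignment under which, in every trial, some powers give each user $k$ a rate of at least $\rho_k$. The powers may depend on the trial. Let $S_n^*$ be the supremum of $\sum_k\rho_k$ over sustainable rates. In a static network, $S_n^*=\mathrm{OPT}$.

**Theorem 2.** *Assume (A1)–(A3) and unit weights. Let the users follow Algorithm 1 and select their actions by any strategies with external regrets at most $R_1,\dots,R_K$. Then*
$$\frac1n\sum_{t\le n}\mathrm E[W_t]\ \ge\ 2^{-28}\kappa^{-2}S_n^*-\frac1n\sum_kR_k.$$
*In a static network, every coarse correlated equilibrium has $\mathrm E[W]\ge2^{-28}\kappa^{-2}\,\mathrm{OPT}$.*

*Proof:* See Appendix D.

With Exp3, the regret term becomes negligible after a number of trials polynomial in $K$. Learning can be faster, because an idle user that listens to Step 1 on a channel can compute the reward that each level would have earned there.

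**Algorithm 2: exponential weights with listening.** Let $\bar K\ge K$ be a known bound.

1. Give the idle action the permanent weight $1$. Give every request the initial weight $1/(\bar KN)$.
2. In each trial, with probability $1/2$, play an action drawn in proportion to the weights.
3. Otherwise, stay idle and listen on a uniformly random channel $c$. For every level $r$, multiply the weight of $(c,r)$ by $\exp\big(g_t^{(k)}(c,r)/(2r_{\max})\big)$.

**Theorem 3.** *Assume (A1)–(A3) and unit weights, and let all users follow Algorithms 1 and 2. For every $n\ge2^{10}Cr_{\max}\big(2^{18}\kappa^2+\ln(\bar KN)\big)$,*
$$\frac1n\sum_{t\le n}\mathrm E[W_t]\ge2^{-31}\kappa^{-2}S_n^*.$$

*Proof:* See Appendix E.

For fixed $\kappa$, the learning time is $O\big(C\log\Gamma\cdot\log(\bar KC\log\Gamma)\big)$ trials.

## VI. Weighted Sum Rate under Vanishing Internal Regret

Unequal weights create a further difficulty. Many light requests might block a heavy one while contributing almost nothing to the total bid. Internal regret prevents this in planar networks. In a correlated equilibrium, every request that is used must be accepted at least half the time. This limits the spatial density of requests in each class, whatever their weights.

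**Theorem 4.** *Consider a static planar network with $\alpha>2$ that satisfies (A1)–(A3) with $\kappa=3^\alpha$, and let the users follow Algorithm 1. There is a constant $c'_\alpha>0$, depending only on $\alpha$, such that for all weights every correlated equilibrium has*
$$\mathrm E[W]\ge c'_\alpha\,\mathrm{OPT}.$$
*Consequently, if all users have vanishing internal regret, then $\liminf_n\frac1n\sum_{t\le n}\mathrm E[W_t]\ge c'_\alpha\,\mathrm{OPT}$.*

*Proof:* See Appendix F.

## VII. Conclusion and Remarks

In path-loss networks, a locally measured reward makes no-regret learning competitive with centralized channel selection and power control, up to a constant factor. No continuous anonymous reward does so when users select powers directly from a fixed range.

The constants are far from optimized, and we make no claim about finite-size performance. Users are free to choose their requests, but they are assumed to follow Algorithm 1. The reward is designed and is not the delivered rate.

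Our scheme differs from those of Theorem 1 both in its pilots and in its wide power range. We have not determined whether a wide power range and one's own SINR alone would suffice. We also leave open whether Theorem 4 extends to all networks satisfying (A1).

## VIII. Appendix

### A. Some Auxiliary Results

We use the following theorem of Browder [23]. Let $X\subset\mathbb R^d$ be nonempty, compact and convex, and let $f:[s_0,s_1]\times X\to X$ be continuous. Then $\{(s,x):f(s,x)=x\}$ has a connected subset that meets both $s=s_0$ and $s=s_1$.

For real numbers $z_1,\dots,z_m$, induction gives
$$\sum_iz_i=\max_iz_i+\sum_{i\ge2}\min\{z_i,\max_{j<i}z_j\}.\tag{3}$$

Call a measure $y$ on the plane *$\ell$-sparse* if every disc of radius $\ell$ has mass at most $9$. The counting measure of points that are more than $\ell$ apart is an example. For $D\ge\ell$, a disc of radius $D$ then has mass $O((D/\ell)^2)$. Summing over dyadic annuli gives, for $s>2$ and any point $x_0$,
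$$\int_{|x-x_0|\ge D}\Big(\frac{\ell}{|x-x_0|}\Big)^s\,dy(x)=O_s\big((\ell/D)^{s-2}\big).\tag{4}$$

Throughout, $\lesssim$ hides factors that depend only on $\alpha$.

### B. Proof of Theorem 1

Let $m=\lceil\sqrt{\log\Gamma}\rceil\ge2$. For $s\in[1,\Gamma]$, put $d=s^{-1/\alpha}$. Space $m$ transmitters equally on a circle of radius $md$. Place each receiver radially outward from its transmitter, at distance $d$. Every direct gain then equals $s$.

A transmitter $i\le m/2$ positions away from a user is at distance at least $4id$ from that user's receiver. If all users transmit at full power, each therefore has SINR at least $1/2$. A single user can attain the rate $\log(1+s)$. Hence
$$\mathrm{OPT}\ge\max\{m/2,\log(1+s)\}.$$

All cross distances are at most $3md$. So whenever another user transmits, a user's rate is at most $B=\log(1+\Lambda(3m)^\alpha)$.

Suppose that all users independently play the same mixed strategy $\sigma$. Let $\mu=\mu(\sigma)$ be the expected number of transmitters. The probability that all others are silent is $(1-\mu/m)^{m-1}\le e^{-\mu/2}$, so
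$$\mathrm E[W]\le\mu B+\mu e^{-\mu/2}\log(1+s).$$
Put $\mu_0=4\ln m$. For $\mu\ge\mu_0$ we have $\mu e^{-\mu/2}\le2e^{-\mu/4}\le2/m$, and therefore
$$\mathrm E[W]/\mathrm{OPT}\le\mu B/\mathrm{OPT}+2/m.\tag{5}$$

Let $\psi_i(s,\sigma)$ be the positive part of user 1's gain from switching to action $i$. Nash's map $\sigma_i\mapsto(\sigma_i+\psi_i)/(1+\sum_j\psi_j)$ is continuous in $(s,\sigma)$. By rotational symmetry and anonymity, its fixed points are symmetric Nash equilibria.

Browder's theorem gives a connected set of such pairs $(s,\sigma)$ containing a point with $s=1$ and a point with $s=\Gamma$. There are three cases.

- If $\mu\le\mu_0$ at the first point, then each rate there is at most one. The ratio $\mathrm E[W]/\mathrm{OPT}$ is at most $2\mu_0/m$.
- If $\mu\ge\mu_0$ at the second point, then (5) bounds the ratio there by $mB/\log\Gamma+2/m\le(4B+2)/m$.
- Otherwise, connectedness gives a point with $\mu=\mu_0$. There (5) bounds the ratio by $(2\mu_0B+2)/m$.

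In each case the ratio is $O(B\log m/m)$, which proves the theorem. ∎

### C. Proof of Proposition 1

Fix the action profile. For a requester $v$, define
$$\mu_v=\sum_{u\preceq v}\min\{\pi_{uv},A_{uv}\}.$$

**Lemma 1.** *We have $\Pr[v\text{ is rejected}]\le\mu_v$ and $\mu_v\Pr[v\text{ is accepted}]\le2$.*

*Proof:* Let $Y=\sum_{u\preceq v}\xi_u(b_v)\min\{1,A_{uv}/\pi_{uv}\}$. Its terms are independent and lie in $[0,1]$, and $\mathrm EY=\mu_v$. Rejection implies $Y\ge1$, so Markov's inequality gives the first claim.

Acceptance implies $Y\le1$, and
$$\Pr[Y\le1]\le e\,\mathrm Ee^{-Y}\le e^{1-(1-1/e)\mu_v}.$$
The second claim follows because $\mu e^{1-(1-1/e)\mu}\le1/(1-1/e)<2$ for all $\mu\ge0$. ∎

*Bids lost in Steps 2 and 3.* The accepted bids have expected total $(V+G)/2$.

In the sum of Step 2 we have $\pi_{uv}=32b_u/b_v$. If $u$ yields, then summing over the same $v$ gives
$$b_u\le b_u\sum_v\min\{1,A_{uv}/\pi_{uv}\}=\sum_v\frac{b_v}{32}\min\{\pi_{uv},A_{uv}\}.$$
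The bids that yield therefore total at most $\sum_{v\text{ accepted}}b_v\mu_v/32$. By Lemma 1, the expectation of this is at most $V/16$.

Next let $u\preceq v$ both remain. We claim that $A_{uv}\le\pi_{uv}$. If $b_v>32b_u$, this holds because $u$ did not yield. Otherwise $\pi_{uv}=\xi_u(b_v)=1$, and it holds because $v$ was accepted.

The sum in Step 3 is thus at most $\mu_v$. So $v$ can fail Step 3 only if $\mu_v>32$, and in that case it is accepted with probability at most $1/16$. The expected loss in this step is again at most $V/16$.

The transmitting users therefore have expected total bid at least $3V/8+G/2$. Since $\log(1+2^r/8)\ge r/8$, inequality (2) follows once the SINR bound is proved.

From now on, all sums are over the transmitting users of one channel. Step 3 gives, for every such $v$,
$$\sum_{u\preceq v}q_u(h_{uv}+h_{vu})\le\frac1{2\kappa\beta_v}\le\frac1{4\kappa}.\tag{6}$$

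*The power limit.* Fix $v$ and consider the users in classes above $q_v$. For two such users $w'\preceq w$, inequality (6) gives $L_{ww'}>\kappa L_{w'w'}$. Inequality (1) gives $L_{ww'}\le\kappa\max\{L_{wv},L_{w'v},L_{w'w'}\}$. Together they imply
$$\min\{h_{wv},h_{w'v}\}\le\kappa h_{ww'}.\tag{7}$$

In each nonempty class $q>q_v$, let $w_q$ maximize $h_{wv}$. By (7) and (6), the gains to $v$ from the other members of that class total at most $1/(4q)$.

Now apply (3) to the numbers $h_{w_qv}$, in decreasing order of class. By (6), their maximum is at most $1/(4q_v)$. By (7) and (6), the minimum associated with class $q$ is at most $1/(4q)$. Hence
$$\sum_{w:\,q_w>q_v}h_{wv}\le\frac1{4q_v}+\sum_{q>q_v}\frac1{2q}\le\frac3{4q_v}.$$
We have $J_v=1+\sum_{w:\,q_w>q_v}p_wh_{wv}$ and $q_v\le2$. Induction over decreasing classes gives $p_v\le\frac12+\frac3{16}<1$.

*The SINR.* Let $Z_v=\sum_{u\preceq v}p_uh_{uv}$ be the interference not included in $J_v$. Substituting the formula for $p_u$ gives
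$$Z_v=\sum_{u\preceq v}\frac{q_u}4h_{uv}+\sum_wp_w\sum_{u\preceq v,\ q_u<q_w}\frac{q_u}4h_{wu}h_{uv}.$$

By (6), $L_{uu}\le q_u\le L_{uv}$. So (1) gives $L_{wv}\le\kappa\max\{L_{wu},L_{uv}\}$, and hence
$$h_{wu}h_{uv}\le\kappa h_{wv}(h_{wu}+h_{uv}).$$
By (6), the inner sum is therefore at most $h_{wv}/8$ for $w\ne v$, and at most $h_{vv}/(4\beta_v)$ for $w=v$.

We also have $\beta_vJ_v/4\le p_vh_{vv}\le\beta_vJ_v/2$ and $\sum_{w\ne v}p_wh_{wv}=J_v-1+Z_v$. Thus
$$Z_v\le\tfrac1{16}+\tfrac18(J_v-1+Z_v)+\tfrac18J_v.$$
This implies $Z_v\le J_v$. Consequently $\mathrm{SINR}_v=p_vh_{vv}/(J_v+Z_v)\ge\beta_v/8$. ∎

### D. Proof of Theorem 2

Consider a benchmark with channels $c_k$ and rates $\rho_k$, and put $S=\sum_k\rho_k$. For $\rho_k>0$, let $x_k=\min\{1,\rho_k\}$, and let $r_k$ be the largest power of two not exceeding $\max\{1,\rho_k/4\}$. For $\rho_k=0$, put $x_k=0$. These quantities do not depend on the gains.

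**Lemma 2.** *Let $\lambda=2^{18}\kappa^2$. Suppose that the benchmark is achievable in a trial. Fix any action profile in that trial, with total bid $V$. Let $G_k^*$ be the expected reward of user $k$ if it alone switches to $(c_k,r_k)$. Then*
$$\sum_kx_kG_k^*\ge S/16-\lambda V.$$

*Proof:* It suffices to treat one channel. The indices $j,k$ refer to benchmark users with positive rate and their requests $(c_k,r_k)$. The index $u$ refers to requests in the given profile.

Put $\gamma_k=2^{\rho_k}-1$. We claim that
$$\frac{\rho_k}8\le x_kr_k\le\rho_k,\qquad x_kr_k\beta_k^{3/2}\le4\sqrt{\rho_k\gamma_k},\qquad\beta_k\le\frac{4\gamma_k}{\rho_k}.\tag{8}$$
For $\rho_k<8$, this follows from $r_k=1$ and $\gamma_k\ge\rho_k\ln2$. For $\rho_k\ge8$, it follows from $\rho_k/8<r_k\le\rho_k/4$. The request is admissible because $h_{kk}\ge\max\{1,\gamma_k\}$.

*Most of the benchmark is weakly coupled.* With the benchmark powers, define $F_{jk}=p_jh_{jk}/(p_kh_{kk})$. Then $\sum_{j\ne k}F_{jk}\le1/\gamma_k$. The quantity
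$$\phi_{jk}=\sqrt{F_{jk}F_{kj}}=\sqrt{\frac{L_{jj}L_{kk}}{L_{jk}L_{kj}}}$$
does not depend on the powers. Put
$$E_k=\sqrt{\gamma_k/\rho_k}\sum_{j\ne k}\sqrt{\rho_j\gamma_j}\,\phi_{jk}.$$
Summing the inequality $2\sqrt{\rho_j\gamma_j\rho_k\gamma_k}\,\phi_{jk}\le\rho_k\gamma_kF_{jk}+\rho_j\gamma_jF_{kj}$ over ordered pairs gives $\sum_k\rho_kE_k\le S$.

Call $k$ *good* if $E_k\le32$. The other users have total rate at most $S/32$.

*One request obstructs little of it.* Fix $u$, and let $O$ be the set of good users $k\ne u$ with $q_k\ge q_u$. We claim that
$$\sum_{k\in O}x_k\min\{32,r_kA_{uk}\}\le2^{17}\kappa^2.\tag{9}$$

Let $z_k=\min\{1,q_uh_{uk}\}$. For distinct $j,k\in O$, we have $L_{jk}\le\kappa\max\{L_{jj},L_{uj},L_{uk}\}$ and $L_{jj}\ge q_u/(2\beta_j)$. Hence
$$L_{jj}/L_{jk}\ge\min\{z_j,z_k\}/(2\kappa\beta_j).$$
Multiplying by the same bound with $j$ and $k$ exchanged gives
$$\min\{z_j,z_k\}\le2\kappa\sqrt{\beta_j\beta_k}\,\phi_{jk}.\tag{10}$$

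Choose $k\in O$ with the largest $z_k$. By (10) and (8),
$$\sum_{j\in O\setminus\{k\}}64\kappa\,x_jr_j\beta_jz_j\le128\kappa^2\sqrt{\beta_k}\sum_{j\ne k}x_jr_j\beta_j^{3/2}\phi_{jk}\le2^{10}\kappa^2E_k\le2^{15}\kappa^2.$$
Therefore
$$\sum_{j\in O}x_j\min\{32,64\kappa r_j\beta_jz_j\}\le32+2^{15}\kappa^2.$$

The same argument applies to $z'_k=\min\{1,q_uh_{ku}\}$. In that case (10) follows from $L_{jk}\le\kappa\max\{L_{ju},L_{ku},L_{kk}\}$. Finally, $\min\{32,r_jA_{uj}\}$ is at most the sum of the truncated terms for $z_j$ and $z'_j$. This proves (9).

*The deviations.* Let $f_k$ be the rejection probability of the deviating user $k$, so that $G_k^*=r_k(1-2f_k)$. By Lemma 1 and $b_u\ge1$,
$$r_kf_k\le\sum_{u\preceq k}\min\{32b_u,r_kA_{uk}\}\le\sum_{u\preceq k}b_u\min\{32,r_kA_{uk}\}.$$
Use this bound and (9) for the good users, and use $f_k\le1$ for the others. With (8), we obtain
$$\sum_kx_kG_k^*\ge S/8-2S/32-2^{18}\kappa^2V.\qquad∎$$

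Now take sustainable rates. Let $\bar V,\bar G,\bar W$ be the expected totals of $V,G,W$ over the $n$ trials, and put $R=\sum_kR_k$.

Comparing each user with the idle action gives $\bar G\ge-R$. Next compare user $k$ with the mixture that plays $(c_k,r_k)$ with probability $x_k$ and is idle otherwise. Lemma 2 gives
$$\bar V\ge\bar G\ge nS/16-\lambda\bar V-R.$$
Thus $\bar V\ge(nS/16-R)/(2\lambda)$. By (2),
$$\bar W\ge\frac{3\bar V+4\bar G}{64}\ge\frac{nS}{2^{10}\lambda}-R.$$
Taking the supremum over sustainable rates proves the first claim. In a coarse correlated equilibrium, the same comparisons hold for one trial with $R=0$. ∎

### E. Proof of Theorem 3

Put $\eta=1/(2r_{\max})$. Fix a user $k$. Let $Z_t$ be its total weight before trial $t$, and let $P_t(i)$ be the normalized weight of action $i$. Condition on the past. The user's random choices in trial $t$ are independent of $g_t^{(k)}(\cdot)$.

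Let $G_t^k$ and $V_t^k$ be the user's conditional expected reward and bid. Each is half the corresponding average under $P_t$. A given channel is monitored with probability $1/(2C)$. We use $\ln(1+x)\le x$, together with $e^x\le1+x+x^2$ for $|x|\le1$. The square of a reward is at most $r_{\max}$ times the bid. Hence
$$\mathrm E[\ln Z_{t+1}-\ln Z_t\mid\text{past}]\le\frac\eta C\Big(G_t^k+\frac12V_t^k\Big).$$

We have $\ln Z_1\le1/\bar K$ and $\ln Z_{n+1}\ge0$. Since $Z_{n+1}$ is at least the weight of any request $i$, we also have
$$\mathrm E\ln Z_{n+1}\ge-\ln(\bar KN)+\frac\eta{2C}\sum_t\mathrm Eg_t^{(k)}(i).$$
Averaging the two lower bounds shows that, for any $x\in[0,1]$,
$$\sum_t\mathrm E\Big[G_t^k+\frac12V_t^k\Big]\ge\frac x2\sum_t\mathrm Eg_t^{(k)}(i)-2Cr_{\max}\Big(x\ln(\bar KN)+\frac1{\bar K}\Big).\tag{11}$$

Summing (11) over users with $x=0$ gives $\bar G+\bar V/2\ge-2Cr_{\max}$.

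Next take sustainable rates with $S\ge1$. Such rates exist, because one user alone has rate at least one. Sum (11) with $x=x_k$ and $i=(c_k,r_k)$. Lemma 2 and $\sum_kx_k\le S$ give
$$\tfrac32\bar V\ge\frac{nS}{32}-\frac\lambda2\bar V-2Cr_{\max}\big(S\ln(\bar KN)+1\big).$$
The assumed bound on $n$ now implies $\bar V\ge nS/(64\lambda)$ and $8Cr_{\max}\le nS/(128\lambda)$. By (2),
$$64\bar W\ge\bar V+4(\bar G+\bar V/2)\ge\frac{nS}{128\lambda}.$$
Taking the supremum over sustainable rates finishes the proof. ∎

### F. Proof of Theorem 4

Let $s_k$ be the position of transmitter $k$. Let $d_{jk}$ be the distance from transmitter $j$ to receiver $k$. Let $D_{jk}$ be the distance from $s_j$ to the nearer end of link $k$. For a request, put $\ell_k=q_k^{1/\alpha}\ge d_{kk}$. Finally, let $\nu=\alpha/(\alpha-2)$.

**Lemma 3.** *For every $\delta>0$ there is $c(\alpha,\delta)>0$ with the following property. Consider an allocation on one channel with weighted sum rate $W^*$. There is a set $O$ of its users, with admissible levels, such that $\sum_{k\in O}b_k\ge c(\alpha,\delta)W^*$ and, for every $k\in O$,*
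$$\sum_{j\in O,\ j\preceq k}\beta_k\beta_j^\nu(\ell_j/D_{jk})^\alpha\le\delta.\tag{12}$$

*Proof:* Discard the silent users. Let $\gamma_k$ be the SINR of user $k$, and put $\hat\gamma_k=\max\{1,\gamma_k\}$. Let $r_k$ be the largest power of two not exceeding $\max\{1,(\log\hat\gamma_k)/(8\nu^2)\}$. Then
$$\beta_k\le2\hat\gamma_k^{1/(8\nu^2)},\qquad\log(1+\gamma_k)\lesssim r_k\min\{1,\gamma_k\}.$$
The first inequality shows that the level is admissible.

*Thinning.* Let $\varepsilon>0$ be small. Select each user independently with probability $\varepsilon\min\{1,\gamma_k\}$, and give it the auxiliary power $p_k/\min\{1,\gamma_k\}$. These powers occur only in the analysis and need not obey the limit. Define $F_{jk}$ as in Appendix D, using the auxiliary powers.

Given that $k$ is selected, the sum of $F_{jk}$ over the other selected users has mean at most $\varepsilon/\hat\gamma_k$. Keep $k$ if this sum is at most $2\varepsilon/\hat\gamma_k$, which has conditional probability at least $1/2$. Some outcome gives a kept set $O$ with $\varepsilon W^*\lesssim\sum_{k\in O}b_k$.

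Within $O$ we have $F_{kj}\le2\varepsilon/\hat\gamma_j$. Hence
$$\sum_{j\in O\setminus\{k\}}\hat\gamma_j\hat\gamma_k\Big(\frac{d_{jj}d_{kk}}{d_{jk}d_{kj}}\Big)^\alpha=\sum_{j\in O\setminus\{k\}}\hat\gamma_j\hat\gamma_kF_{jk}F_{kj}\le4\varepsilon^2.$$

For $j\preceq k$, the triangle inequality gives $d_{jk}d_{kj}\le(D_{jk}+\ell_j)(D_{jk}+2\ell_k)$. Also, $\hat\gamma_jd_{jj}^\alpha\ge\hat\gamma_j^{1/2}\ell_j^\alpha/4$, and likewise for $k$. Therefore
$$\sum_{j\in O,\ j\preceq k}(\hat\gamma_j\hat\gamma_k)^{1/2}\Big(\frac{\ell_j\ell_k}{(D_{jk}+\ell_j)(D_{jk}+2\ell_k)}\Big)^\alpha\le64\varepsilon^2.\tag{13}$$

If $D_{jk}\le\ell_j$, the fraction in (13) is at least $1/6$. For small $\varepsilon$, this is impossible. In particular, the transmitters of $O$ in one class are more than the corresponding $\ell$ apart.

Put $z_j=\ell_j/D_{jk}<1$. We will use $\beta_k\beta_j^\nu\lesssim(\hat\gamma_j\hat\gamma_k)^{1/(8\nu)}$.

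*Terms with $D_{jk}\le\ell_k$.* The fraction in (13) is at least $z_j/6$. These terms of (12) therefore total $\lesssim\varepsilon^2$.

*Terms with $D_{jk}>\ell_k$.* The fraction is at least $z_j^2\ell_k/(6\ell_j)$, so
$$z_j^{2\alpha}\lesssim\varepsilon^2(\hat\gamma_j\hat\gamma_k)^{-1/2}(\ell_j/\ell_k)^\alpha.$$
Raising this to the power $1/(4\nu)$ gives
$$\beta_k\beta_j^\nu z_j^\alpha\lesssim\varepsilon^{1/(2\nu)}(\ell_j/\ell_k)^{(\alpha-2)/4}z_j^{(\alpha+2)/2}.$$
Apply (4) at both ends of link $k$. It shows that the last factor sums to $\lesssim1$ within each class. The sum over classes is geometric, so these terms total $\lesssim\varepsilon^{1/(2\nu)}$.

Choosing $\varepsilon$ small enough proves (12). ∎

Now fix a correlated equilibrium and a channel. Let $u$ range over the pairs consisting of a user and an admissible request on that channel. Let $y_u$ be the probability of $u$.

*Requests are sparse.* Suppose that two users request the same class, with transmitters in one disc of the corresponding radius $\ell$. Their cross distances are at most $3\ell$, so their coupling exceeds one in both directions. A user whose bid is at least the other's objects with probability one, and the other is rejected. At most one request of this class in the disc is therefore accepted.

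Replacing a request by the idle action is not profitable. So each request is accepted with conditional probability at least $1/2$. The disc thus has $y$-mass at most two in this class. Hence the masses $y_u$ of each class, placed at the transmitters, form an $\ell$-sparse measure.

*Each request is charged to one benchmark user.* Let $\Theta\ge4$ and $\delta\le(4\Theta)^{-\alpha}$ be constants, to be fixed below. Apply Lemma 3 to the users that an optimal allocation places on this channel.

For $k\in O$, let $B_k$ be the disc with center $s_k$ and radius
$$\zeta_k=\Theta\beta_k^{1/(\alpha-2)}\ell_k.$$
For a request $u$, consider the users $k\in O$ with $q_u\le q_k$ and $s_u\in B_k$. If there are any, select one with the smallest class and call it the *owner* of $u$.

Fix $k\in O$. We bound $\sum y_uA_{uk}$ over the requests $u\preceq k$ that $k$ does not own. These are of two kinds.

First suppose that $s_u\notin B_k$. Both cross distances between $u$ and $k$ are then at least $|s_u-s_k|/2$. By (4), these requests contribute
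$$\lesssim\beta_k\sum_{\ell\le\ell_k}(\ell/\zeta_k)^{\alpha-2}\lesssim\Theta^{2-\alpha},$$
where the sum is over classes.

Otherwise $u$ has an owner $j\preceq k$ in $O$. By (12) and the choice of $\delta$, we have $D_{jk}\ge4\zeta_j$. Both ends of $u$ lie within $2\zeta_j$ of $s_j$, so both cross distances are at least $D_{jk}/2$. By sparsity, the requests owned by $j$ contribute
$$\lesssim\beta_kD_{jk}^{-\alpha}\sum_{\ell\le\ell_j}(\zeta_j/\ell)^2\ell^\alpha\lesssim\beta_k(\zeta_j/D_{jk})^\alpha.$$
Since $\zeta_j^\alpha=\Theta^\alpha\beta_j^\nu\ell_j^\alpha$, inequality (12) bounds the sum over $j$ by $\lesssim\Theta^\alpha\delta$.

Choose $\Theta$ large and then $\delta$ small, both depending only on $\alpha$. The two kinds of requests then contribute at most $1/4$ in total.

*The deviations.* Suppose that user $k\in O$ always makes its request from Lemma 3. Let $f_k$ be its rejection probability. By Lemma 1,
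$$b_kf_k\le\sum_{u\preceq k}y_u\min\{32b_u,b_kA_{uk}\}\le\frac{b_k}4+32\sum_{u\text{ owned by }k}y_ub_u.$$
The equilibrium reward of $k$ is at least $b_k(1-2f_k)$. Every user's equilibrium reward is also nonnegative.

Let $B^*$ be the total bid of the sets $O$ over all channels. Each user belongs to at most one such set, and each request has at most one owner. Summing gives
$$\mathrm E[V]\ge\mathrm E[G]\ge B^*/2-64\,\mathrm E[V].$$
Thus $\mathrm E[V]\ge B^*/130$ and $\mathrm E[G]\ge0$. Lemma 3 gives $\mathrm{OPT}\lesssim B^*$, so (2) proves the first claim.

The expected weighted sum rate is a bounded linear function of the distribution of play. The second claim therefore follows from the convergence result in Section II-B and Fatou's lemma. ∎
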